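# FARNESS via average labels: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In the promise problem $\epsilon$-FARNESS, a prover claims that two distributions over $[n]$ are $\epsilon$-far apart, and the verifier must reject if they are identical. Both parties have only sample access to the distributions. Goldreich, Herman and Rothblum (ECCC, TR25-201) showed that $t$ samples for the verifier and $\widetilde O(m/\epsilon^2)$ samples for a laconic honest prover suffice. Here $t$ is at least a sufficiently large constant times $1/\epsilon^2$, and $m\ge t$ satisfies $m=\Omega(\epsilon^{-2}n/\sqrt t)$.

We give a short, self-contained proof of this theorem. It uses one two-message protocol and one application of Chebyshev's inequality. It needs no separate treatment of heavy elements, no flattening, no Poissonization, and no transformation that makes the prover laconic. Under the same conditions on $t$ and $m$, our honest prover takes $O(m/\epsilon)$ samples and sends two bits.

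## Contents

1. Introduction
   - 1.1 The problem
   - 1.2 The result and its earlier proofs
2. The model
3. Proving FARNESS via average labels
   - 3.1 The protocol
   - 3.2 Setting the parameters

## 1 Introduction

A natural way to prove that two distributions differ is to show that one can tell their samples apart. Such a proof is sound for a trivial reason: if the distributions are identical, then a sample says nothing about its origin. Completeness is also easy when the prover knows the distributions.

The difficulty arises when the prover has too few samples to learn the distributions. It must then rely on collisions between its own samples and those of the verifier. Unfortunately, a few heavy elements may produce most of the collisions while contributing nothing to the distance. We observe that this obstacle disappears if the prover *averages* the evidence it holds about each element, rather than summing it.

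### 1.1 The problem

Throughout, $n\ge2$ and $\epsilon\in(0,1)$. Distributions $P=(p_i)_{i\in[n]}$ and $Q=(q_i)_{i\in[n]}$ are called *$\epsilon$-far* if $\frac12\sum_i|p_i-q_i|>\epsilon$.

**Definition 1.1** ($\epsilon$-FARNESS): *An instance is a pair $(P,Q)$ of distributions over $[n]$. It is a* YES*-instance if $P$ and $Q$ are $\epsilon$-far, and a* NO*-instance if $P=Q$.*

### 1.2 The result and its earlier proofs

Our goal is the main theorem of Goldreich, Herman and Rothblum.

**Theorem 1.2** ([7, Thm. 1.4]): *Let $t\le m$, where $t=\Omega(1/\epsilon^2)$ with a sufficiently large implied constant,*[^1] *and $m=\Omega(\epsilon^{-2}n/\sqrt t)$. Then $\epsilon$-FARNESS has an interactive proof system with verifier sample complexity $t$, honest-prover sample complexity $\widetilde O(m/\epsilon^2)$, and communication $O(t\log n)$, in which the prover sends $O(1)$ bits.*

[^1]: This is the only possible reading of the condition on $t$. For small $\epsilon$, the outcomes of $t$ tosses of a fair coin and of a coin with bias $2\epsilon$ are at distance $O(\epsilon\sqrt t)$. Given two fair coins, a cheating prover can emulate the honest prover as if one of them were biased.

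We prove it in the following explicit and somewhat stronger form.

**Theorem 1.3** (explicit version): *Let $t$ and $M$ be integers such that*

$$t\ \ge\ \frac{200}{\epsilon^2}\qquad\text{and}\qquad M\ \ge\ \max\left(t,\ \frac{200\,n}{\epsilon^2\sqrt t},\ \frac{200\,n}{\epsilon^4\,t}\right).$$

*Then $\epsilon$-FARNESS has a two-message interactive proof system in which the verifier takes at most $t$ samples and sends $O(t\log n)$ bits, and the honest prover takes $M$ samples and sends two bits.*

To derive Theorem 1.2, suppose that $t\ge200/\epsilon^2$ and $m\ge\max(t,\,c\,\epsilon^{-2}n/\sqrt t)$ for some constant $c\in(0,1]$. The third term in the bound on $M$ equals the second term times $1/(\epsilon^2\sqrt t)$, and this factor is at most $1/\epsilon$. Hence $M=\lceil 200m/(c\epsilon)\rceil=O(m/\epsilon)$ will do.

**The original proof.** The proof in [7, Sec. 4] has three stages. First, a collision-counting protocol is analyzed under the assumption that all probabilities are $O(1/m)$. Second, the assumption is removed: the prover estimates the probabilities of the heavy elements, and then either discards these elements or switches to another protocol. Third, a general transformation makes the prover laconic.

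We keep the randomly labeled samples of the first stage and make two changes. Dividing each of the prover's votes by the number of collisions behind it eliminates the second stage. Sending the labels, all multiplied by one secret sign, eliminates the third.

**Other routes.** Theorem 1.2 can also be derived from work on *likelihood-free hypothesis testing*. There, one gets samples of $P$ and of $Q$, and must decide which of the two generated a third sample. Gerber and Polyanskiy [6] solve this problem, up to logarithmic factors, by flattening the distributions (cf. [4]) and then analyzing an $\ell_2$ statistic. Kumar, Pote and Scarlett [10] recently extended this approach to unequal numbers of samples from $P$ and $Q$.

The closest argument to ours is due to Gerber, Han and Polyanskiy [5, Prop. 2 and Lem. 1], who avoid flattening in the relevant regime. They take Poissonized samples and classify each element by the *sign* of the difference between its two counts. Their result yields the sample bounds of Theorem 1.3 up to constant factors, so our contribution is the proof rather than the bounds. Using the sign requires estimating the probability that one Poisson variable exceeds another, over all ranges of their means, and then proving concentration. In contrast, the *average* is linear in the labels. Its expectation has an exact formula, and its variance is bounded in two lines, for light and heavy elements alike.

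**Further credits.** Challenging the prover to recover a secret bit is the idea behind the Graph Non-Isomorphism protocol of Goldreich, Micali and Wigderson [8]. Proofs of farness by provers that know their distributions were studied by Canonne *et al.* [2]. Normalizing by the observed count is familiar from the closeness testers of [1, 3]. The average label is the classical partitioning estimate of a regression function, and bounding its error by an inverse moment of a binomial is standard (see [9, Chap. 4]). A similar inverse moment underlies the flattening technique of [4].

**Organization.** Section 2 fixes the model, and Section 3 contains the entire proof of Theorem 1.3. We do not treat the separate result of [7] on farness from the uniform distribution.

## 2 The model

We use the model of [7, Def. 2.3]. The verifier and the honest prover know $n$ and $\epsilon$, and each may draw independent samples from $P$ and from $Q$. The verifier's samples and coins are private.

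**Definition 2.1** (a proof system for $\epsilon$-FARNESS): *A verifier and an honest prover form an* interactive proof system for $\epsilon$-FARNESS *if the following two conditions hold.*

1. Completeness: *If $P$ and $Q$ are $\epsilon$-far, then the honest prover makes the verifier accept with probability at least $2/3$.*
2. Soundness: *If $P=Q$, then no prover strategy makes the verifier accept with probability greater than $1/3$.*

We charge each party for the total number of samples that it takes from the two distributions. This also bounds the number taken from each one, which is the measure used in [7].

## 3 Proving FARNESS via average labels

A *labeled sample* is a pair $(x,a)$ generated as follows. The *label* $a$ is uniform in $\{\pm1\}$, and the *point* $x$ is drawn from $P$ if $a=1$ and from $Q$ otherwise. Generating it costs one sample. Let

$$r_i\ \stackrel{\rm def}{=}\ \Pr[x=i]\ =\ \frac{p_i+q_i}{2}\qquad\text{and}\qquad \delta_i\ \stackrel{\rm def}{=}\ \mathrm E[a\mid x=i]\ =\ \frac{p_i-q_i}{p_i+q_i}.$$

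Elements with $r_i=0$ never occur, and we omit them throughout. Note that $\sum_i r_i|\delta_i|$ is the total variation distance between $P$ and $Q$.

The prover will estimate $\delta_i$ by the average label of those of its own samples that hit $i$. Most of these estimates may be poor. We only need them to be positively correlated, in aggregate, with the verifier's labels, since this lets the prover detect whether those labels have been negated.

### 3.1 The protocol

**Protocol 3.1** (with parameters $t$ and $M$):

1. *The verifier draws $t$ labeled samples $(x_1,a_1),\dots,(x_t,a_t)$ and a uniform secret sign $b\in\{\pm1\}$. It sends the pairs $(x_1,ba_1),\dots,(x_t,ba_t)$.*

2. *The honest prover draws $M$ labeled samples. For each $i$, it lets $f_i$ be the average label of those among them whose point is $i$, where $f_i=0$ if there are none. It answers $1$ if $\sum_{j\in[t]}(ba_j)\cdot f_{x_j}>0$, and $-1$ otherwise.*

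3. *The verifier accepts if and only if the answer is $b$.*

If $P=Q$, then the labels $a_1,\dots,a_t$ are uniform and independent even when conditioned on $x_1,\dots,x_t$. The verifier's message is therefore independent of $b$, and no prover succeeds with probability greater than $1/2$.

Towards completeness, we record three properties of the averages $f_i$. Let $N_i$ be the number of the prover's samples whose point is $i$, and let $w_i\stackrel{\rm def}{=}\Pr[N_i>0]$.

**Claim 3.2** (on the average labels): *For every $i$ and every $k\neq i$, the following hold.*

1. $\mathrm E[f_i]=\delta_iw_i$, *and* $w_i\ge \dfrac{r_i}{r_i+1/M}$.
2. $\mathrm{Var}[f_i]\le \dfrac{2w_i}{Mr_i}$.
3. $\delta_i\delta_k\cdot\mathrm{Cov}[f_i,f_k]\le0$.

**Proof:** Let $\chi_i$ be the indicator of $N_i>0$. Give weight $1/N_i$ to each of the prover's samples that hits $i$, and weight $0$ to the rest. The $M$ weights are identically distributed and sum to $\chi_i$. So, letting $N_i'$ count the hits among all samples but the first, we have

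$$w_i\ =\ Mr_i\cdot \mathrm E\left[\frac1{1+N_i'}\right].\tag{1}$$

Next, condition on the points of all the prover's samples. The labels remain independent, and a label attached to $i$ has mean $\delta_i$ and variance at most $1$. Thus, given the points, the $f_i$'s are independent, and $f_i$ has mean $\delta_i\chi_i$.

*Item 1.* Averaging over the points gives $\mathrm E[f_i]=\delta_iw_i$. The bound on $w_i$ follows from Eq. (1) by Jensen's inequality, since $\mathrm E[N_i']\le Mr_i$.

*Item 2.* Given the points, the expectation of $(f_i-\delta_i)^2$ is at most $1/N_i$ if $N_i>0$, and at most $1$ if $N_i=0$. In both cases it is at most $2/(1+N_i)\le2/(1+N_i')$. By Eq. (1), we get $\mathrm{Var}[f_i]\le\mathrm E[(f_i-\delta_i)^2]\le 2w_i/(Mr_i)$.

*Item 3.* Conditional independence gives $\mathrm{Cov}[f_i,f_k]=\delta_i\delta_k\cdot\mathrm{Cov}[\chi_i,\chi_k]$, and

$$\mathrm{Cov}[\chi_i,\chi_k]\ =\ \mathrm{Cov}[1-\chi_i,1-\chi_k]\ =\ (1-r_i-r_k)^M-\big((1-r_i)(1-r_k)\big)^M\ \le\ 0.\qquad\blacksquare$$

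**Lemma 3.3** (completeness of Protocol 3.1): *Suppose that $P$ and $Q$ are $\epsilon$-far and that $t\le M$. Let $\rho=n/M$. Then the honest prover fails to convince the verifier with probability at most*

$$\frac{3}{\epsilon^2t}+\frac{7\rho+4\rho^2}{\epsilon^4t}.$$

**Proof:** The prover's answer equals $b$ whenever

$$Z\ \stackrel{\rm def}{=}\ \frac1t\sum_{j\in[t]}a_jf_{x_j}$$

is positive. Given $f=(f_i)_i$, the terms $a_jf_{x_j}$ are independent, each with mean $\sum_ir_i\delta_if_i$ and second moment $\sum_ir_if_i^2$.

We first bound $\mu\stackrel{\rm def}{=}\mathrm E[Z]$. By Item 1 of Claim 3.2 and the Cauchy–Schwarz inequality,

$$\mu\ =\ \sum_ir_i\delta_i^2w_i\ \ge\ \sum_i\frac{(r_i\delta_i)^2}{r_i+1/M}\ \ge\ \frac{\big(\sum_ir_i|\delta_i|\big)^2}{\sum_i(r_i+1/M)}\ \ge\ \frac{\epsilon^2}{1+\rho}.\tag{2}$$

For the variance, we use the law of total variance, then Item 3, and then Items 1 and 2:

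$$\begin{aligned}
\mathrm{Var}[Z]\ &\le\ \mathrm{Var}\Big[\sum_ir_i\delta_if_i\Big]+\frac1t\sum_ir_i\,\mathrm E[f_i^2]\\
&\le\ \sum_ir_i^2\delta_i^2\,\mathrm{Var}[f_i]+\frac1t\sum_ir_i\,\mathrm E[f_i]^2+\frac1t\sum_ir_i\,\mathrm{Var}[f_i]\\
&\le\ \frac2M\sum_ir_i\delta_i^2w_i+\frac1t\sum_ir_i\delta_i^2w_i^2+\frac2{tM}\sum_iw_i.
\end{aligned}$$

The first two terms total at most $3\mu/t$, because $t\le M$ and $w_i\le1$. In the third term, $\sum_iw_i$ is the expected number of distinct points seen by the prover, so $\frac1M\sum_iw_i\le\min(1,\rho)\le2\rho/(1+\rho)$. By Chebyshev's inequality and Eq. (2),

$$\Pr[Z\le0]\ \le\ \frac{\mathrm{Var}[Z]}{\mu^2}\ \le\ \frac{3}{t\mu}+\frac{4\rho}{(1+\rho)\,t\mu^2}\ \le\ \frac{3(1+\rho)}{\epsilon^2t}+\frac{4\rho(1+\rho)}{\epsilon^4t}.$$

The lemma follows, since $3\rho/\epsilon^2\le3\rho/\epsilon^4$. $\blacksquare$

### 3.2 Setting the parameters

Let $t$ and $M$ be as in Theorem 1.3. The verifier runs two independent copies of Protocol 3.1 in parallel, each with $\lfloor t/2\rfloor\ge t/3$ labeled samples, and accepts if both answers are correct. The honest prover uses the same $M$ samples in both copies. Thus, the verifier takes at most $t$ samples and sends at most $t\cdot(\lceil\log_2n\rceil+1)$ bits, and the prover sends two bits.

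If $P=Q$, then the verifier's entire message is independent of its two secret signs. Hence every prover is accepted with probability at most $1/4$.

Now suppose that $P$ and $Q$ are $\epsilon$-far. The hypotheses of the theorem give $\epsilon^2t\ge200$, $\ \rho\le\epsilon^4t/200$, and $\rho^2\le\epsilon^4t/200^2$. By Lemma 3.3, each copy fails with probability at most

$$3\cdot\left(\frac3{200}+\frac7{200}+\frac4{200^2}\right)\ <\ \frac16.$$

By a union bound, the verifier accepts with probability greater than $2/3$. This proves Theorem 1.3, and with it Theorem 1.2. $\blacksquare$
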